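# Real Zeros of Random Polynomial Systems by Newton Steps with Shrinking Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Smale's 17th problem over the reals: find a real zero of $n$ random homogeneous polynomials in $d$ variables. For degrees at most $d^2$, the best result known to us handles $n\le d-C\sqrt{d\log d}$ equations. We give a deterministic method that handles $n\le d-C\log d$ equations, with high probability, in $O(\log d)$ Newton steps. The method lowers a regularizer geometrically and takes one step at each level. From it we derive a randomized algorithm for the square case $n=d-1$ that runs in time $N d^{O(\log d)}$, where $N$ is the input size. The square problem is therefore solvable in polynomial time once the largest degree is at least $\log d$, a threshold previously at $d^2$. For smaller degrees our bound is quasi-polynomial.

## 1 Introduction

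Solving polynomial equations is hard in the worst case, and Smale asked whether random instances are easier [17]. Over the complex numbers they are. The main steps toward this answer were the condition-based analysis of homotopies [15], a randomized polynomial-time algorithm [4], a deterministic algorithm of cost $N^{O(\log\log N)}$ [6], and a deterministic polynomial-time algorithm [8].

Smale also raised the real version, about which much less is known. General methods of real algebraic geometry cost $p^{O(d)}$ for $d$ variables and maximum degree $p$ [14]. Montanari and Subag [13], building on [12], gave polynomial-time algorithms that succeed with high probability in two regimes. If $p>d^2$, they solve square systems, which have $n=d-1$ equations. If $p\le d^2$, they solve systems with $n\le d-C\sqrt{d\log d}$. Four obstacles stand in the way of going further:

- **(i)** Real solution paths meet and disappear, so complex homotopies do not carry over.
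- **(ii)** A union bound over the sphere costs $e^{O(d\log d)}$, while the $k$ smallest singular values of a Gaussian matrix deviate with probability $e^{-O(k^2)}$. Such bounds lose control below $k\approx\sqrt{d\log d}$.
- **(iii)** A nearly square Jacobian is badly conditioned, so Newton's method is reliable only very near a zero.
- **(iv)** The second-order error of a useful step can be much larger than the residual the step removes.

We address (i)–(iv) with the idea behind the Ada Newton method of Mokhtari and Ribeiro [11], which builds on the adaptive sample sizes of [7]. Their method minimizes an empirical risk through a geometric sequence of problems. Each problem is regularized according to the error caused by the data not yet seen, and is solved only to that accuracy. One Newton step then carries the iterate from each problem to the next.

Here the unseen data are the Taylor coefficients that the algorithm has not inspected. A regularizer leaves about $k$ linear combinations of the equations unsolved. We keep the residual in those combinations at the scale of the error caused by the unseen coefficients, and we reduce this scale by a fixed factor at every step (Section 3). After $O(\log d)$ steps we reach an approximate zero, provided that $n\le d-C\log d$ (Section 4). The remaining $O(\log d)$ equations of a square system are handled by random restarts (Section 5).

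Together with [13] for $p>d^2$, this settles the real problem, in the high-probability formulation of [13], whenever $p\ge\log d$. It does not give polynomial time for square systems whose degrees are all $o(\log d)$. For those, including quadratic systems, we obtain time $d^{O(\log d)}$.

Several tools are borrowed. The regularized step is of Levenberg–Marquardt type [10]. Orthogonal increments in random landscapes come from [18, 12], Gaussian conditioning along an iteration from [5], and the Schur complement estimate of a resolvent trace from random matrix theory [16].

## 2 Random real polynomial systems

Let $F=(F_1,\dots,F_n)$ consist of independent Kostlan polynomials on $\mathbb R^d$. That is, $F_i$ is a centered Gaussian homogeneous polynomial of degree $p_i$ with

$$
\mathbf E\,F_i(x)F_i(y)=\langle x,y\rangle^{p_i}. \tag{1}
$$

Its monomial coefficients are independent in every orthonormal basis. Write $p=\max_i p_i$. The input size is $N=\sum_i\binom{d-1+p_i}{p_i}$.

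We count real arithmetic operations, including square roots and, for randomized algorithms, Gaussian draws. One evaluation of $F$ and $DF$ costs $O(N)$ by reverse differentiation [3].

For a unit vector $x$, let $\sigma(F,x)$ be the $n$-th singular value of $DF(x)|_{x^\perp}$. The projected Newton map sends $x$ to $(x+h)/\|x+h\|$, where $h=-(DF(x)|_{x^\perp})^{+}F(x)$. We call $x$ an *approximate zero* if its Newton iterates $x^{(j)}$ satisfy

$$
\|x^{(j)}-z\|\le 2^{1-2^j}\|x-z\|,\qquad j\ge0,
$$

for some real unit vector $z$ with $F(z)=0$.

**Assumption 1.** The degrees satisfy $2\le p_i\le d^2$, the number of equations satisfies $n\le d-1$, and $d$ exceeds an absolute constant.

This assumption is in force throughout, and $c,C$ denote positive absolute constants. Lemma 10 in the Appendix shows that, with probability $1-O(1/d)$, every unit vector satisfying

$$
\|F(x)\|\le d^{-69},\qquad \sigma(F,x)\ge d^{-18} \tag{2}
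$$

is an approximate zero. Our goal is therefore to find a point satisfying (2).

## 3 Newton steps with shrinking regularization

Fix the constants and the schedule

$$
\varepsilon=\tfrac1{300},\qquad \theta=\tfrac\varepsilon8,\qquad T=\lceil 73\,\varepsilon^{-4}\log d\rceil,\qquad m_0=8(T+1),
$$

$$
\tau_t=(1-\varepsilon^4)^t,\qquad \ell_t=\varepsilon\sqrt{\tau_t},\qquad \gamma_t=(1+\ell_t^2)^{-1/2}.
$$

Here $\ell_t$ is the length of the step that produces the iterate $x_t$. Suppose that $n\le d-m_0$, and put $m=\lfloor (d-n)/2\rfloor$, so that $m\ge4(T+1)$. The iterates stay in the span $E$ of the first $n+m$ coordinates. The other coordinates are held in reserve to make the final Jacobian well conditioned.

To treat all degrees alike, we rescale the equations using

$$
v_{t,i}=\Big(\sum_{j=1}^{p_i-1}\gamma_t^{2j}\Big)^{-1}=\frac{\ell_t^2}{1-\gamma_t^{2p_i-2}},\qquad S_t=\operatorname{diag}\big(\sqrt{v_{t,i}/p_i}\big). \tag{3}
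$$

The numbers $v_{t,i}$ lie in $[1/p_i,2]$ and decrease with $t$. Define the effective number of unsolved equations, the regularizer and the target accuracy by

$$
k_t=m+\sum_{i=1}^n\frac{\tau_t}{\tau_t+v_{t,i}},\qquad \lambda_t^2=\tau_tk_t,\qquad V_t=4\tau_t\sqrt{k_t}. \tag{4}
$$

Let $W_t$ be the orthogonal complement of $x_0,\dots,x_t$ in $E$, and set

$$
f_t=S_tF(x_t),\qquad J_t=S_t\,DF(x_t)|_{W_t}.
$$

We split the residual as $f_t=\rho_t+\xi_t$. The vector $\rho_t$ is the value predicted by the previous linearization, and $\xi_t$ is the prediction error. The regularized Newton step targets all of $\xi_t$ and a fraction of $\rho_t$:

$$
w_t=-J_t^\top(J_tJ_t^\top+\lambda_t^2I)^{-1}(\xi_t+\theta\rho_t). \tag{5}
$$

> **Algorithm 1**
>
> 1. Let $x_0$ be the first coordinate vector, and set $\rho_0=f_0$.
> 2. For $t=0,\dots,T-1$, perform Steps 3–6.
> 3. Compute $w_t$ from (5). If $\|w_t\|>\ell_{t+1}$, replace it by $0$.
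> 4. Choose a unit vector $u_t\in\ker J_t$ by a fixed rule. Set $h_t=w_t+(\ell_{t+1}^2-\|w_t\|^2)^{1/2}u_t$.
> 5. Move to $x_{t+1}=\gamma_{t+1}(x_t+h_t)$.
> 6. Predict $\rho_{t+1}=\operatorname{diag}(\gamma_{t+1}^{p_i})\,S_{t+1}S_t^{-1}(f_t+J_th_t)$.
> 7. Return $x_T$.

The kernel in Step 4 is nontrivial because $\dim W_t=n+m-t-1>n$. Since $w_t\perp\ker J_t$, the step $h_t$ has length exactly $\ell_{t+1}$, and $x_{t+1}$ is a unit vector. The kernel component does not change the linearized residual. Its purpose is to add a prescribed amount of new randomness to the Jacobian.

**Theorem 1.** *Suppose that $n\le d-m_0$, where $m_0=O(\log d)$ is defined above. With probability $1-O(1/d)$, the output of Algorithm 1 is an approximate zero and satisfies*

$$
\|F(x_T)\|\le d^{-70},\qquad \sigma(F,x_T)\ge d^{-8}. \tag{6}
$$

*The algorithm uses $O((N+d^3)\log d)$ operations.*

*Proof.* The proof is given in Section 4. ∎

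**Theorem 2.** *Suppose that $n=d-m_0+r$ with $1\le r\le m_0-1$. A randomized algorithm making at most $d^{Cr}$ calls to Algorithm 1 returns an approximate zero with probability $1-O(d^{-1/9})$. In particular, square systems are solved in $Nd^{O(\log d)}$ operations.*

*Proof.* The proof is given in Section 5. ∎

Smale's question measures cost in terms of $N$, so we restate the last bound in those terms.

**Proposition 3.** *The cost in Theorem 2 is $N^{O(1+(\log d)/p)}$. It is polynomial in $N$ whenever $p\ge a\log d$ for a fixed $a>0$.*

*Proof.* Let $q=\min(p,\lceil\log d\rceil)$. Then $N\ge\binom{d-1+q}{q}\ge(d/q)^q\ge d^{q/2}$. Hence $d^{C\log d}\le N^{2C(\log d)/q}$. ∎

## 4 Convergence analysis

We prove Theorem 1 by showing that $\|\rho_t\|\le V_t$ at every stage. The first proposition identifies the randomness that is new at stage $t$.

**Proposition 4.** *For $0\le t\le T$ we can write $J_t=B_t+\ell_tZ_t$, and there is a $\sigma$-field $\mathcal F_{t-1}$ with the following properties.*

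1. *The objects $W_t$, $B_t$ and $\rho_t$ are $\mathcal F_{t-1}$-measurable.*
2. *Given $\mathcal F_{t-1}$, the matrix $Z_t:W_t\to\mathbb R^n$ is standard Gaussian, and $\xi_t$ is an independent centered Gaussian vector with covariance at most $\ell_t^4I$.*

*Moreover, on an enlarged probability space there is a standard Gaussian matrix $G_t:E\to\mathbb R^n$ such that*

$$
J_t=\operatorname{diag}(\sqrt{v_{t,i}})\,G_t|_{W_t}. \tag{7}
$$

*Proof.* The proof is given in Section 7.1. ∎

The subspace $W_t$ in (7) depends on $G_t$, but its codimension is small. We therefore study a spectral quantity that changes little under restriction. For a matrix $A$ and the current regularizer $\lambda=\lambda_t$, define

$$
Q(A)=\lambda^2(A^\top A+\lambda^2I)^{-1},\qquad P(A)=\lambda^2(AA^\top+\lambda^2I)^{-1},\qquad \nu(A)=\operatorname{tr}Q(A).
$$

Both matrices lie between $0$ and $I$. We use three facts.

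First, $\nu(A)-\operatorname{tr}P(A)$ equals the number of columns minus the number of rows.

Second, by eigenvalue interlacing, deleting a row in any orthonormal basis raises $\nu$ by an amount in $[0,1]$. Restricting $A$ to a hyperplane lowers $\nu$ by an amount in $[0,1]$.

Third, for every unit vector $\omega$, the Schur complement formula gives

$$
\omega^\top P(A)\,\omega=\frac{\lambda^2}{\lambda^2+a^\top Q(A')a},\qquad a=A^\top\omega,\quad A'=(I-\omega\omega^\top)A. \tag{8}
$$

Write $P_t=P(J_t)$. When the step (5) targets a vector, it leaves the image of that vector under $P_t$ uncorrected. The next result bounds the effective rank of $P_t$.

**Proposition 5.** *With probability $1-O(d^{-2})$,*

$$
k_t/4\le\nu(J_t)\le2k_t,\qquad \operatorname{tr}P_t\le2k_t. \tag{9}
$$

*Proof.* Let $A=\operatorname{diag}(\sqrt{v_{t,i}})G_t$ and $K=\nu(A)$, so that $K\ge m$. Let $a_i$ be the $i$-th row of $A$, and let $Q_i$ be the matrix $Q$ formed with that row removed. Then $a_i$ is independent of $Q_i$, and $\operatorname{tr}Q_i\in[K,K+1]$.

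By Lemma 9(a), outside an event of probability $2ne^{-m/32}$,

$$
v_{t,i}K/2\le a_i^\top Q_ia_i\le2v_{t,i}K\qquad\text{for all }i.
$$

Summing (8) over the coordinate vectors gives

$$
K=m+\sum_i\frac{\tau_tk_t}{\tau_tk_t+a_i^\top Q_ia_i}.
$$

Compare this with (4). If $K>2k_t$, the right side is less than $k_t$. If $K<k_t/2$, it is greater than $k_t$. Both cases are contradictory, so $k_t/2\le K\le2k_t$.

Restriction to $W_t$ lowers $\nu$ by at most $T+1\le k_t/4$. Finally, $\operatorname{tr}P_t\le\nu(J_t)$ because $J_t$ has more columns than rows. ∎

The step could still be useless if $P_t\rho_t$ were close to $\rho_t$. This is prevented by the fact that $\rho_t$ is determined before the new part of the Jacobian is drawn.

**Proposition 6.** *With probability $1-O(d^{-2})$,*

$$
\rho_t^\top(I-P_t)\rho_t\ge\frac{\varepsilon^2}{9}\|\rho_t\|^2. \tag{10}
$$

*Proof.* Assume that $\rho_t\ne0$. Condition on $\mathcal F_{t-1}$, and use (8) with $A=J_t$ and $\omega=\rho_t/\|\rho_t\|$. Then

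$$
a=B_t^\top\omega+\ell_tZ_t^\top\omega,
$$

where $Z_t^\top\omega$ is standard Gaussian and independent of $A'$. Also $\nu(A')\ge\nu(J_t)\ge m/2$ always holds. By Lemma 9(a) and (9), with the stated probability,

$$
a^\top Q(A')a\ge\ell_t^2\,\nu(A')/2\ge\ell_t^2k_t/8=\varepsilon^2\lambda_t^2/8.
$$

Substitution in (8) gives (10). ∎

We can now show that one Newton step passes from each accuracy level to the next.

**Proposition 7.** *For $t<T$, outside an event of probability $O(d^{-2})$, the inequality $\|\rho_t\|\le V_t$ implies $\|\rho_{t+1}\|\le V_{t+1}$.*

*Proof.* Assume $\|\rho_t\|\le V_t$, (9) and (10). Set $y=\rho_t-\theta(I-P_t)\rho_t$. Since $0\preceq I-\theta(I-P_t)\preceq I$, inequality (10) gives

$$
\|y\|^2\le(1-\varepsilon^3/72)V_t^2. \tag{11}
$$

Given $\mathcal F_{t-1}$ and $Z_t$, the vector $y$ and the matrix $P_t$ are fixed, while $\xi_t$ is centered Gaussian with covariance at most $\varepsilon^4\tau_t^2I$. Lemma 9(a) and the Gaussian tail bound give

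$$
\xi_t^\top P_t\xi_t\le3\varepsilon^4\tau_t^2k_t=\tfrac3{16}\varepsilon^4V_t^2,\qquad
\langle y,P_t\xi_t\rangle\le\varepsilon^2\sqrt{k_t}\cdot\varepsilon^2\tau_tV_t=\tfrac14\varepsilon^4V_t^2. \tag{12}
$$

These bounds fail with probability at most $e^{-m/16}+e^{-\varepsilon^4m/2}=O(d^{-2})$.

The singular value decomposition of $J_t$ shows that the step (5) satisfies

$$
\|w_t\|\le\frac{\theta\|\rho_t\|}{2\lambda_t}+\frac{(\xi_t^\top P_t\xi_t)^{1/2}}{\lambda_t}
\le\Big(\frac\varepsilon4+\sqrt3\,\varepsilon^2\Big)\sqrt{\tau_t}\le\ell_{t+1}.
$$

Thus Step 3 keeps $w_t$, and

$$
f_t+J_th_t=\rho_t+\xi_t-(I-P_t)(\xi_t+\theta\rho_t)=y+P_t\xi_t.
$$

The diagonal matrix in Step 6 has entries in $[0,1]$. Using (11), (12), $P_t^2\preceq P_t$ and $\varepsilon^3/72\ge4\varepsilon^4$, we obtain

$$
\|\rho_{t+1}\|^2\le(1-\varepsilon^3/72+\varepsilon^4)V_t^2\le(1-3\varepsilon^4)V_t^2.
$$

Because $\tau_t$ and $v_{t,i}$ decrease, (4) gives $k_{t+1}\ge(1-\varepsilon^4)k_t$. Therefore

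$$
V_{t+1}^2\ge(1-\varepsilon^4)^3V_t^2\ge(1-3\varepsilon^4)V_t^2,
$$

which completes the proof. ∎

**Proof of Theorem 1.** We have $\|S_0\|\le1$ and $k_0\ge(n+m)/3$. Since $F(x_0)$ is standard Gaussian, Lemma 9(a) gives $\|\rho_0\|^2\le\frac32(n+m)\le V_0^2$ with probability $1-O(d^{-2})$.

Proposition 7 and a union bound then give $\|\rho_T\|\le V_T\le4\tau_T\sqrt d$ with probability $1-O(1/d)$. With the same probability, Proposition 4 gives $\|\xi_T\|\le2\tau_T\sqrt d$. Since $\|S_T^{-1}\|\le p\le d^2$ and $\tau_T\le d^{-73}$, the first bound in (6) follows.

For the second bound, let $A=G_T|_{W_T}$ and

$$
R=\operatorname{diag}(p_i^{-1/2})\,DF(x_T)|_{E^\perp}.
$$

The algorithm reads only $F|_E$. Hence $R$ is standard Gaussian and independent of $A$, and it has at least $m$ columns. Each of the following events has probability $1-O(1/d)$.

- The $n$-th singular value of $G_T$ is at least $d^{-3}$, by Lemma 9(b). By interlacing, at most $T+1$ of the $n$ singular values of $A$ are then below $d^{-3}$. Let $\Pi$ project onto the corresponding left singular vectors.
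- As a map onto the range of $\Pi$, the matrix $\Pi R$ has a right inverse of norm at most $d^3$, again by Lemma 9(b).
- The norm of $R$ is at most $d$.

Given a unit vector $y\in\mathbb R^n$, choose $b$ with $\Pi Rb=\Pi y$ and $\|b\|\le d^3$. Then $Az=y-Rb$ has a solution with $\|z\|\le d^3(1+d^4)$. Thus $[A\;R]$ has a right inverse of norm at most $d^8$. Since $W_T\oplus E^\perp\subset x_T^\perp$, we conclude that $\sigma(F,x_T)\ge d^{-8}$.

Lemma 10 now shows that $x_T$ is an approximate zero. Each of the $T$ stages costs $O(N+d^3)$. ∎

## 5 Square systems

Let $n=d-m_0+r$, and write $F=(F',H)$, where $F'$ consists of the first $d-m_0$ equations. A *trial* draws a Haar orthogonal matrix $O$, runs Algorithm 1 on $F'\circ O$, and tests whether $x=Ox_T$ satisfies (2) for the whole system $F$.

A trial succeeds when the $r$ ignored equations happen to be small and well conditioned at $x$. To show that repeated trials succeed for most $H$, we must rule out that the outputs cluster in a few places. The following proposition gives a sufficient condition.

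**Proposition 8.** *Fix $c_1\in(0,1)$ and let $1\le r\le m_0$. Let $\mu$ be a probability measure on the unit sphere such that*

$$
\mu\{x:\langle x,q\rangle\ge1-c_1\}\le2e^{-c_1d}\qquad\text{for every unit vector }q. \tag{13}
$$

*Assign measurably to each $x$ a subspace $K_x\subset x^\perp$ of dimension at least $r$. Let $H$ consist of $r$ independent Kostlan polynomials of degree at least two. Call $x$ favorable if $\max_i|H_i(x)|\le d^{-71}$ and the $r$-th singular value of $DH(x)|_{K_x}$ is at least $d^{-3}$.*

*Then, with probability $1-O(d^{-1/9})$, the favorable points have $\mu$-measure at least $d^{-Cr}$. The constants depend only on $c_1$.*

*Proof.* The proof is given in Section 7.2. ∎

**Proof of Theorem 2.** Call a trial *regular* if its output satisfies (6) for $F'$. The system $F'\circ O$ has the same law as $F'$. By Theorem 1 and Markov's inequality, with probability $1-O(1/d)$ over $F'$, a trial is regular with conditional probability at least $1/2$. Fix such an $F'$, and let $\mu$ be the law of $x$ given that the trial is regular.

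All steps are orthogonal to $x_0$, so

$$
\langle x,Ox_0\rangle=\prod_{t=1}^T\gamma_t\ge c_0:=\exp(-\varepsilon^{-2}/2).
$$

Put $c_1=c_0^2/8$. If $\langle x,q\rangle\ge1-c_1$, then $\|x-q\|\le c_0/2$, and hence $\langle q,Ox_0\rangle\ge c_0/2$. As $Ox_0$ is uniform on the sphere, this last event has probability at most $e^{-c_1d}$. Therefore (13) holds.

Let $K_x=x^\perp\cap\ker DF'(x)$, which has dimension $m_0-1\ge r$. Since $H$ is independent of $F'$, Proposition 8 applies. With probability $1-O(d^{-1/9})$ over $H$, each trial is regular and favorable with probability at least $d^{-Cr}/2$. Among $\lceil d^{Cr+1}\rceil$ independent trials, one has both properties except with probability $e^{-d/2}$.

At such a point, $\|F(x)\|\le d^{-69}$. To solve $DF(x)z=y$ in $x^\perp$ for a unit vector $y$, first solve the equations of $F'$, and then correct those of $H$ within $K_x$. The bound $\|DH(x)\|\le d^6$ from Lemma 10 gives

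$$
\|z\|\le d^8+d^3(1+d^{14})\le d^{18}.
$$

Thus the trial passes the test (2). By Lemma 10, any point passing this test is an approximate zero. ∎

## 6 Discussions

The argument rests on the comparison in Proposition 7. One step removes a fraction of order $\varepsilon^3$ from the squared residual, while the unseen coefficients add a fraction of order $\varepsilon^4$. The choice $\lambda_t^2=\tau_tk_t$ makes this comparison the same at every level and for every pattern of degrees. The obstacles of Section 1 are handled as follows:

- **(i)** No path of exact solutions is followed. Each stage is solved only to accuracy $V_t$.
- **(ii)** Singular values are estimated only at the $O(\log d)$ iterates, where the Jacobian is a restriction of an exactly Gaussian matrix.
- **(iii)** The regularizer postpones the badly conditioned equations until the residual is small enough to treat them.
- **(iv)** The second-order error is independent of the next Jacobian. The next step corrects it in all but $O(k_t)$ effective directions.

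The constants are very large and have not been optimized, so the results are asymptotic. The main limitation is that every step permanently gives up one direction, which is why $O(\log d)$ spare variables are needed. Reusing those directions would require control of Taylor coefficients that have already been inspected. Whether square systems with all degrees $o(\log d)$ can be solved in polynomial time is left open here.

## 7 Appendix

We first record two standard lemmas and then prove Propositions 4 and 8.

**Lemma 9.** *(a) Let $g$ be a standard Gaussian vector, let $0\preceq Q\preceq I$, and let $U\ge u=\operatorname{tr}Q$. For every vector $b$,*

$$
\mathbf P\{(b+g)^\top Q(b+g)\le u/2\}\le e^{-u/16},\qquad \mathbf P\{g^\top Qg\ge3U/2\}\le e^{-U/32}.
$$

*(b) Suppose a matrix has $a$ independent Gaussian rows, each with covariance at least $\beta I$, and at least $a$ columns. Its $a$-th singular value is at most $s$ with probability at most $a^{3/2}s/\sqrt\beta$.*

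*Proof.* By [9, Lemma 1] and $\operatorname{tr}Q^2\le u$, each of the events

$$
g^\top Qg\le u-2\sqrt{ux},\qquad g^\top Qg\ge u+2\sqrt{ux}+2x
$$

has probability at most $e^{-x}$. Take $x=u/16$ and $x=U/32$, respectively. Shifting a centered Gaussian does not increase the probability of a symmetric convex set [1], which accounts for $b$.

For (b), if the singular value is at most $s$, then some row lies within $s\sqrt a$ of the span of the others. Given the other rows, its component along a unit normal to their span has density at most $(2\pi\beta)^{-1/2}$. A union bound over the rows finishes the proof. ∎

**Lemma 10.** *With probability $1-O(1/d)$, the norms of $DF$ and $D^2F$ are at most $L=d^6$ on the ball of radius $1+1/p$. On this event, every unit vector satisfying (2) is an approximate zero.*

*Proof.* Let $M_i$ be the maximum of $|F_i|$ on the sphere. The norm of a symmetric multilinear form on Euclidean space equals the norm of its polynomial [2]. Thus $\|D^jF_i(x)\|\le p^jM_i\|x\|^{p_i-j}$ for $j=1,2$.

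It follows that $M_i$ is at most twice the maximum of $|F_i|$ over a $1/(2p)$-net, which can be chosen of size at most $(5p)^d$. Hence all $M_i$ are at most $d$, except with probability $2n(5p)^de^{-d^2/8}$. The derivative bounds follow from $e\sqrt n\,p^2d\le d^6$.

Put $s=d^{-18}$, $e_j=\|F(x^{(j)})\|$ and $\kappa=2Le_0/s^2$. Condition (2) gives $\kappa\le s/(24L)$. The function $\sigma(F,\cdot)$ is $3L$-Lipschitz on the sphere, so it is at least $s/2$ within distance $s/(6L)$ of $x$.

In that region a Newton step has length at most $2e_j/s$. Normalization only decreases the residual, so $e_{j+1}\le2Le_j^2/s^2$. By induction, $e_j\le\kappa^{2^j-1}e_0$, and the total movement is at most $4e_0/s\le s/(6L)$. The iterates therefore converge to a zero $z$. Since $e_0\le L\|x-z\|$, for $j\ge1$ we have

$$
\|x^{(j)}-z\|\le\frac{4e_j}{s}\le\frac{4L}{s}\kappa^{2^j-1}\|x-z\|\le2^{1-2^j}\|x-z\|.\qquad∎
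$$

### 7.1 Proof of Proposition 4

At $t=0$ we have $\xi_0=0$. By (1), the matrix $J_0$ is independent of $f_0$ and has independent entries of variance $v_{0,i}\ge\ell_0^2$. After enlarging the probability space, write it as $B_0+\ell_0Z_0$ with independent summands. Let $\mathcal F_{-1}$ be generated by $f_0$ and $B_0$.

For $t\ge0$, expand $F|_E$ according to its degree in the variables of $W_t$. Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and the terms of degree at most one. These terms determine the values and gradients of $F|_E$ at all iterates so far. Hence $h_t$, $W_{t+1}$ and $\rho_{t+1}$ are $\mathcal F_t$-measurable.

We claim that, given $\mathcal F_t$, the terms of degree at least two in $W_t$ have their original Gaussian law. For $t=0$ this follows from independence of the coefficients. For the induction step, the law of these terms is invariant under rotations of $W_t$, so we may take $h_t/\|h_t\|$ as a basis vector. Passing to $\mathcal F_{t+1}$ then reveals precisely those remaining coefficients whose degree in $W_{t+1}$ is at most one. The other coefficients are independent of them, which proves the claim.

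Given $\mathcal F_t$, it follows that

$$
R_i(z)=F_i(x_t+z)-F_i(x_t)-DF_i(x_t)z,\qquad z\in W_t,
$$

are independent centered Gaussian fields with covariance $g_i(\langle z,z'\rangle)$, where

$$
g_i(u)=(1+u)^{p_i}-1-p_iu.
$$

Write $\ell=\ell_{t+1}$, $\gamma=\gamma_{t+1}$ and $v_i=v_{t+1,i}$. Differentiating the covariance shows that the gradient of $R_i$ at $h_t$, restricted to $W_{t+1}$, has covariance $g_i'(\ell^2)I$. It is independent of $R_i(h_t)$ because $W_{t+1}\perp h_t$. By (3),

$$
\gamma^{2p_i-2}g_i'(\ell^2)=p_i(1-\gamma^{2p_i-2})=p_i\ell^2/v_i.
$$

Homogeneity now gives, on $W_{t+1}$,

$$
\frac{DF_i(x_{t+1})}{\sqrt{p_i}}
=\gamma^{p_i-1}\frac{DF_i(x_t)}{\sqrt{p_i}}+\sqrt{1-\gamma^{2p_i-2}}\;Z_{t+1,i}, \tag{14}
$$

where $Z_{t+1}$ is conditionally standard Gaussian. Multiplying row $i$ by $\sqrt{v_i}$ yields $J_{t+1}=B_{t+1}+\ell Z_{t+1}$.

Similarly, $\xi_{t+1,i}=\sqrt{v_i/p_i}\,\gamma^{p_i}R_i(h_t)$. Convexity gives $g_i(u)\le ug_i'(u)$, so this variable has conditional variance at most $\ell^4$.

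It remains to construct $G_t$. Extend $\operatorname{diag}(p_i^{-1/2})DF(x_0)|_{W_0}$ to $E$ with an auxiliary Gaussian column, and call the result $G_0$. For $t\ge0$, extend $Z_{t+1}$ to $E$ with new auxiliary Gaussian columns. Conditionally on $\mathcal F_t$ and all earlier auxiliary columns, the extension $\widetilde Z_{t+1}$ is standard Gaussian on $E$. It is therefore independent of them. Define, row by row,

$$
G_{t+1,i}=\gamma^{p_i-1}G_{t,i}+\sqrt{1-\gamma^{2p_i-2}}\;\widetilde Z_{t+1,i}.
$$

The coefficients are deterministic, so every $G_t$ is standard Gaussian. Equation (14) proves (7) by induction. ∎

### 7.2 Proof of Proposition 8

We divide $\mu$ into pieces whose points are nearly orthogonal apart from one common direction. We then apply the second moment method to each piece. Put $\Lambda=\sqrt d$ and $\eta=d^{-1/8}$.

*Constructing the pieces.* Let $\mu'$ be a restriction of $\mu$ with mass at least $1/2$. Choose a unit vector $q$ and $s\in[0,1]$ for which

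$$
e^{\Lambda s^2}\,\mu'\{x:\langle x,q\rangle\ge s\}
$$

is at least half its supremum. The supremum is at least $1/4$, so the chosen cap has $\mu'$-mass at least $e^{-\Lambda}/8$.

Let $w\perp q$ be a unit vector. The points of this cap with $\langle x,w\rangle\ge\eta$ lie in a cap of threshold $\sqrt{s^2+\eta^2}$, centered in the direction $sq+\eta w$. By our choice of $(q,s)$, they form a fraction at most $2e^{-\Lambda\eta^2}$ of its mass.

Discard the points with $\langle x,q\rangle\ge1-c_1$. By (13), at least half the mass remains. The normalized remainder $\bar\mu$ satisfies

$$
0\le\langle x,q\rangle\le1-c_1\quad\bar\mu\text{-a.s.},\qquad
\bar\mu\{|\langle x,w\rangle|\ge\eta\}\le8e^{-d^{1/4}} \tag{15}
$$

for all unit vectors $w\perp q$.

Remove the cap from $\mu'$ and repeat until less than half the mass of $\mu$ is left. This produces finitely many disjoint pieces satisfying (15), with total mass at least $1/4$.

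*Small values on one piece.* Fix a piece, and write $p_i$ for the degree of $H_i$. With probability $1-O(1/d)$ we have $\|H(q)\|^2\le C\log d$. Condition on such a value of $H(q)$.

Write $a_x=\langle x,q\rangle$. The variable $H_i(x)$ now has mean $a_x^{p_i}H_i(q)$ and variance $1-a_x^{2p_i}\in[c_1,1]$. The event $A_x=\{\max_i|H_i(x)|\le d^{-71}\}$ therefore has probability

$$
\pi(x)\ge(c\,d^{-71})^r e^{-C\|H(q)\|^2}\ge d^{-Cr}.
$$

The conditional covariance of $H_i(x)$ and $H_i(y)$ is $\langle x,y\rangle^{p_i}-(a_xa_y)^{p_i}$. If $|\langle x,y\rangle-a_xa_y|\le\eta$, its absolute value is at most

$$
p_i(1-c_1/2)^{p_i-1}\eta\le C\eta.
$$

At standardized coordinates $(b,b')$, a bivariate normal density with correlation $O(\eta)$ is at most $\exp(C\eta(1+b^2+b'^2))$ times the product of its marginals. Multiplying over $i$, we get for such pairs

$$
\mathbf P(A_x\cap A_y)\le e^{C\eta(r+\|H(q)\|^2)}\pi(x)\pi(y)\le(1+C\eta\log d)\,\pi(x)\pi(y).
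$$

By (15), the other pairs have $\bar\mu\otimes\bar\mu$-measure at most $8e^{-d^{1/4}}$. Thus

$$
X=\int\frac{\mathbf 1_{A_x}}{\pi(x)}\,d\bar\mu(x)
$$

has mean one and variance at most $C\eta\log d+8e^{-d^{1/4}}d^{Cr}=O(d^{-1/9})$. In particular, $X\ge3/4$ with probability $1-O(d^{-1/9})$.

*Conditioning of the Jacobian.* Write $q=a_xx+bw$, where $w\perp x$ is a unit vector and $b^2=1-a_x^2\ge c_1$. Before any conditioning, $g=p_i^{-1/2}DH_i(x)|_{x^\perp}$ is standard Gaussian and independent of $H_i(x)$. Moreover,

$$
H_i(q)=a_x^{p_i}H_i(x)+\sqrt{p_i}\,a_x^{p_i-1}b\,\langle g,w\rangle+\zeta,
$$

where $\zeta$ is independent of $g$ and $H_i(x)$. By (1), the variance of $\zeta$ is the probability that a binomial variable with parameters $(p_i,b^2)$ is at least two. This probability is at least $b^4$. Since $H_i(q)$ has variance one, the covariance of $g$ given $H_i(x)$ and $H_i(q)$ is at least $c_1^2I$.

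Lemma 9(b) now shows that, given $H(q)$ and $A_x$, the point $x$ fails to be favorable with probability $O(1/d)$. By Markov's inequality, such points contribute at most $1/4$ to $X$, except with probability $O(1/d)$. The favorable points therefore have $\bar\mu$-measure at least $d^{-Cr}/2$, with probability $1-O(d^{-1/9})$.

*Combining the pieces.* The expected total mass of pieces on which this conclusion fails is $O(d^{-1/9})$. By Markov's inequality, with probability $1-O(d^{-1/9})$ it holds on pieces of total mass at least $1/8$. The favorable points then have $\mu$-measure at least $d^{-Cr}/16$. Increasing $C$ completes the proof. ∎
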